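# Projection-free Online Learning with Privacy Expiration: A High-dimensional Separation and Nearly Tight Regret on Thin Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lou and Cheung gave window differentially private online learners, with and without projections, whose regret bounds are comparable and polynomial in the ambient dimension $d$. We ask how much of this dependence can be removed when the constraint set is almost one-dimensional. We consider Lipschitz, strongly convex losses, horizon $T$, privacy window $W$, $\epsilon\le1$ and $\delta\le1/T$. For large $T$ and $d\ge T^7$, we construct a family of polytopes on which a nonprivate projection-free learner has regret $O(\ln T)$, and a private learner with two projections has regret $\mathrm{polylog}(T)/\epsilon$. Yet every private learner that accesses these sets only through $d/100$ linear oracle calls has worst-case regret $\Omega(\min\{W,T\})$. We also determine, up to logarithmic factors, the optimal regret with polynomially many oracle calls on sets that contain the origin and lie within Hausdorff distance $\gamma\le1/T$ of a unit segment starting there. It is $\min\{W,T,(1+\gamma^2d)/\epsilon\}$ for $\delta=0$ and $\min\{W,T,(1+\gamma^2\sqrt d)/\epsilon\}$ for $\delta>0$. Finally, consider one private linear optimization over an arbitrary convex set, with data in the Euclidean unit ball, $\epsilon=1$ and inverse polynomial $\delta\le 1/d$. We show that the best competitive ratio attainable with polynomially many oracle calls is $d^{1/4}$, up to logarithmic factors.**

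***Index Terms*—Online Convex Optimization, Differential Privacy, Privacy Expiration, Projection-free Methods, Oracle Lower Bounds**

## I. Introduction

Systems that learn from clicks, locations or transactions publish a new model whenever a record arrives. Constrained online convex optimization (COCO) is a standard model for such systems, and differential privacy (DP) [2] limits what their outputs reveal about one record. [4] and [5] developed private COCO algorithms. [3] introduced privacy expiration, under which only the latest $W$ records need protection.

When projection onto the constraint set is expensive, projection-free methods [6], [7] replace it with a linear oracle. Existing results suggest that this replacement combines well with privacy. Lou and Cheung [1] state regret bounds of order $d\log^{1.5}W\ln T/\epsilon$ under window $\epsilon$-DP, both with projections and, on polytopes, with a linear oracle. For $\delta>0$, their privacy term has $\sqrt d$ in place of $d$. [8] reaches a similar conclusion for bandit feedback under approximate DP.

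These comparisons are between bounds that pay for the ambient dimension. A private learner can do far better on a set with simple geometry, and [9] obtains guarantees in terms of Gaussian width. If the set is very close to a known segment, the dimension disappears altogether. We study whether a projection-free learner can obtain the same improvement.

The lower bounds that we know do not answer this question. [10] and [11] prove $\Omega(T^{3/4})$ regret for nonprivate linear-oracle learners with convex losses. [12] gives a barrier for oracle-efficient private learning, but only for perturbed empirical risk minimizers, and derives it from the hardness of nonprivate online learning. Our instances are easy without privacy. [13] separates private PAC learning from online learning under cryptographic assumptions. [14] bounds the number of gradient evaluations of private optimizers. [15] shows that private mean estimation can require dimension dependence when the covariance of the data is unknown. In our setting the relevant geometry is public and can be queried exactly.

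**Contributions.** Under the assumptions of Section II, we obtain the following.

1) We determine the optimal window-private regret with polynomially many oracle calls on sufficiently thin sets, up to logarithmic factors (Corollary 1). The lower bound covers all randomized learners.

2) For large $T$ and $d\ge T^7$, we give polytopes on which privacy alone and projection-freeness alone permit polylogarithmic regret at constant $\epsilon$, while together they force regret $\Omega(\min\{W,T\})$. Replacing two projections takes $\Theta(d)$ linear oracle calls (Theorem 4). We know of no earlier separation of these oracles that is caused by privacy.

3) For one approximately private linear optimization with Euclidean data, Gaussian noise followed by one oracle call is $\tilde O(d^{1/4})$-competitive on every convex set. Polynomially many calls cannot improve the exponent (Theorem 5).

Standard tools are recalled in the Appendix. All proofs are in the Supplement that follows it.

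## II. Background

### A. Problem Setup

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, $d\ge4$. Each loss $f_t:\mathbb R^d\to\mathbb R$ is 1-strongly convex, with subgradients of norm at most 3 on $2\mathbb B$. The sequence is fixed in advance. Our lower bounds use only the losses
$$f_z(x)=\tfrac12\|x-z\|^2,\qquad \|z\|\le1 .$$

*Definition 1:* (Regret) A learner chooses $x_t$ in a compact convex set $\mathcal C$ after seeing $f_1,\dots,f_{t-1}$. Its regret is
$$Regret(T)=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal C}\sum_{t=1}^Tf_t(x).$$

Write $h_{\mathcal C}(q)=\max_{x\in\mathcal C}\langle q,x\rangle$. The linear oracle $\mathcal{LO}(q)$ returns a maximizer, with ties resolved by an arbitrary fixed rule that is part of the instance. The projection oracle $\mathcal{PO}(y)$ returns the point of $\mathcal C$ nearest to $y$.

A *$Q$-call learner* knows the class to which $\mathcal C$ belongs, but accesses $\mathcal C$ itself only through at most $Q$ adaptive calls in total. We regard it as a strategy defined for every sequence of oracle answers. Its other computation is unrestricted, and its queries need not be private.

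*Definition 2:* (Needle) A compact convex set $\mathcal C\ni0$ is a $\gamma$-needle if it is within Hausdorff distance $\gamma$ of a segment $[0,v]$ with $\|v\|=1$. We call $v$ its axis. The learner is given $\gamma$ but not $v$.

### B. Differential Privacy and Privacy Expiration

*Definition 3:* (Window DP [1], [3]) A learner is window $(\epsilon,\delta)$-DP if the following holds for each fixed instance in its class and each $t\le T$. Whenever two sequences of $t$ losses differ at a single index $s>t-W$, every event $\mathcal O$ satisfies
$$P[(x_1,\dots,x_{t+1})\in\mathcal O]\le e^\epsilon P[(x'_1,\dots,x'_{t+1})\in\mathcal O]+\delta .$$

The condition is imposed at every time $t$. Ordinary DP is the case $W\ge T$.

Unless stated otherwise, we assume
$$T\ge100,\quad W\ge1,\quad 0<\epsilon\le1,\quad 0\le\delta\le1/T,\quad 0<\gamma\le1/100 .$$
We write $H=\min\{W,T\}$. The letter $c$ denotes positive universal constants.

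### C. Private Follow The Approximate Leader on a Segment

The next proposition is the one-dimensional case of the method of [1], [5], combined with the option of delaying all inputs. We include a proof for completeness.

*Proposition 1:* On a known segment $[0,b]\subseteq2\mathbb B$, there is a window $\epsilon$-DP learner with regret $O(R_{\rm line})$, where
$$R_{\rm line}=\min\{H,\ \epsilon^{-1}\ln^{1.5}(2H)\}\,\ln T .$$
Without privacy, regret $O(\ln T)$ is attainable.

Consequently, a private learner that knows a $\gamma$-needle completely has regret $O(R_{\rm line}+\gamma T)$ in every dimension.

## III. Proposed Constructions

We first build polytopes whose vertices can be found only with the help of the data. We then derive the regret lower bound, a nearly matching algorithm, and the separation summarized in Table I. The last subsection treats arbitrary convex sets.

**TABLE I.** Regret on the polytopes of Theorem 4 (large $T$, $d\ge T^7$)

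| Privacy guarantee | Total access to the set | Regret |
|---|---|---|
| none | $T+2$ linear oracle calls | $O(\ln T)$ |
| window $\epsilon$-DP | two projections | $O(R_{\rm line})$ |
| window $\epsilon$-DP | $d$ linear oracle calls | $O(R_{\rm line})$ |
| window $\epsilon$-DP | $T+2$ linear oracle calls | $O(H+R_{\rm line})$ |
| window $(\epsilon,\delta)$-DP | $d/100$ linear oracle calls | $\Omega(H)$ |

### A. A Mini-example

Take the convex hull of a small ball and a random unit vector $v$. In high dimension, a query chosen without knowledge of $v$ almost always returns a point of the ball. This device is classical in oracle lower bounds for convex bodies [18], and [10] also hides vertices behind a small ball. The loss $f_v$ reveals the tip immediately. If many losses reveal the same tip, an approximately private learner can safely publish it.

We therefore split the tip into $n$ nearby vertices, one for each individual. Each vertex will remain hidden even from someone who knows all the others. A useful output must nevertheless correlate with the hidden part of at least one vertex. This tracing principle comes from fingerprinting lower bounds [19], [20]. The additional difficulty here is that the oracle itself contains every record.

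### B. Polytopes with Hidden Vertices

In this subsection, let $\gamma,\sigma\in(0,1)$ and $2\le n\le d/2$. Fix a polytope $\mathcal B$ with $\frac\gamma2\mathbb B\subseteq\mathcal B\subseteq\gamma\mathbb B$. Obtain $z_1,\dots,z_n$ by applying a uniformly random orthogonal map to $n$ unit vectors with pairwise inner products $1-\sigma^2$. Put
$$\mathcal P_z=\mathrm{conv}(\mathcal B\cup\{z_1,\dots,z_n\}),\qquad \bar z=\frac1n\sum_jz_j .$$
The linear oracle returns the first maximizer in a fixed list consisting of $0$, the vertices of $\mathcal B$, and $z_1,\dots,z_n$. Let $r_j$ be the component of $z_j$ orthogonal to the span of the other $z_i$.

*Lemma 1:* There is $\kappa\in[\sigma^2/n,1]$, depending only on $n$ and $\sigma$, such that
$$z_j=\frac{1-\kappa}{n-1}\sum_{i\ne j}z_i+r_j,\qquad \frac1n\sum_jr_j=\kappa\bar z,\qquad \|r_j\|\le\sqrt2\sigma. \tag{1}$$

We say that $x$ *points at $j$* if $x\neq0$ and $\langle x,r_j\rangle\ge\kappa\gamma\|x\|/2$. By (1),
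$$x\text{ points at no }j\quad\Longrightarrow\quad\langle x,\bar z\rangle\le\gamma\|x\|/2. \tag{2}$$

*Lemma 2:* Suppose a randomized procedure receives $(z_i)_{i\ne j}$, makes at most $Q$ linear or projection calls to $\mathcal P_z$, and outputs at most $J$ vectors. The probability that some output points at $j$ is at most
$$(Q+J)\exp\Big(-\frac{d\sigma^2\gamma^2}{32n^2}\Big).$$

### C. Lower Bound for Window Differentially Private COCO

*Theorem 1:* (regret lower bound) Let $\Lambda=\ln(12T(Q+T))$. Consider any window $(\epsilon,\delta)$-DP $Q$-call learner for $\gamma$-needles. It may use both oracles and may play outside the set. There are a polytopal $\gamma$-needle and a loss sequence for which
$$Regret(T)\ge c\min\Big\{H,\ \frac{1+\gamma^2\sqrt{d/\Lambda}}{\epsilon}\Big\}. \tag{3}$$
If $\delta=0$ and $\gamma^2d\ge16\Lambda$, there is also such an instance with
$$Regret(T)\ge c\min\{H,\ \gamma^2d/\epsilon\}. \tag{4}$$

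**Discussion:** Take $\gamma=1/T$ and $\epsilon=1$. A learner that knows the set has polylogarithmic regret, while (3) is $\Omega(H)$ as long as $\Lambda\le d/T^6$. Thus, with polynomially many calls, a dimension-free bound must be linear in $W$ for $W\le T$, even on these sets. This is consistent with [1], whose bounds retain the dimension.

### D. Window Differentially Private COCO on Needles

Algorithm 1 finds a point near the tip and then learns on a segment. It relies on the fact that the linear oracle turns a weak correlation with the axis into an accurate estimate of it.

*Lemma 3:* Let $\mathcal C$ be a $\gamma$-needle with axis $v$.

1) If $p\in\mathcal C$ and $\|p\|\ge1/2$, then $\big\|p/\|p\|-v\big\|\le4\gamma$.
2) If $\|\mathcal{LO}(q)\|<1/2$, then $h_{\mathcal C}(q)\le6\gamma\|q\|$.
3) If $\langle u,v\rangle\ge\|u\|/2>0$, then $\|\mathcal{LO}(u)-v\|\le5\gamma$.
4) If $\langle u,v\rangle\ge5\gamma\|u\|>0$, then $\|\mathcal{LO}(\mathcal{LO}(u))-v\|\le5\gamma$.

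---

**Algorithm 1** Window-private learning on a needle

1. Until a stopping time $\tau$, play $x_t=0$. After seeing $f_t$, choose $g_t\in\partial f_t(0)$ by a fixed rule and compute $p_t=\mathcal{LO}(-g_t)$. Call $t$ *informative* if $\|p_t\|\ge1/2$, and then set $u_t=p_t/\|p_t\|$. Let $N_t$ count the informative rounds up to $t$.
2. After round $\tau$, choose a direction $u$ and compute $b=\mathcal{LO}(\mathcal{LO}(u))$.
3. Run the learner of Proposition 1 on $[0,b]$ for the remaining losses.

*OPTION E (expiration).* If $t_0$ is the first informative round, take $\tau=t_0+W$ and $u=u_{t_0}$.

The other two options have parameters $n_0$ and $\beta$. They stop at the first $t$ with
$$N_t+\nu_t\ge n_0+\alpha+\nu_0,\qquad\alpha=16\epsilon^{-1}\ln((T+1)/\beta),$$
where $\nu_0\sim\mathrm{Lap}(4/\epsilon)$ and $\nu_t\sim\mathrm{Lap}(8/\epsilon)$ are independent.

*OPTION I ($\delta=0$).* Set $\beta=1/T$ and $n_0=4(676\gamma^2d+\ln(14T))/\epsilon$. Sample $u$ on the unit sphere with density proportional to $e^{\epsilon S(u)/4}$, where $S(u)$ counts the informative $t\le\tau$ with $\langle u,u_t\rangle\ge9\gamma$.

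*OPTION II ($\delta>0$).* Set $\beta=\delta/2$ and $n_0=640(1+\gamma^2\sqrt d)\ln(3/\delta)/\epsilon$. Let $\bar u$ be the mean of $u_t$ over informative $t\le\tau$, or $0$ if there are none. Take
$$u=\bar u+\eta Z,\qquad Z\sim\mathcal N(0,I_d),\qquad \eta=\frac{32\gamma\sqrt{\ln(3/\delta)}}{n_0\epsilon}.$$

---

The algorithm makes at most one linear oracle call per round, and two additional calls. Scaling the noise to the diameter of a cluster, as Option II does, is a known device [22].

**Privacy Guarantee:**

*Theorem 2:* On $\gamma$-needles, Options E and I are window $\epsilon$-DP, and Option II is window $(\epsilon,\delta)$-DP.

**Regret Analysis:** Put $(\Gamma,\ell)=(\gamma^2d,\ \ln T)$ if $\delta=0$, and $(\Gamma,\ell)=(\gamma^2\sqrt d,\ \ln(3/\delta))$ if $\delta>0$.

*Theorem 3:* With the option chosen from the parameters, Algorithm 1 satisfies, on every $\gamma$-needle,
$$Regret(T)=O\big(\min\{H,(1+\Gamma)\ell/\epsilon\}+R_{\rm line}+\gamma T\big).$$
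Its nonprivate version, which uses Option E without delay or noise, has regret $O(\ln T+\gamma T)$.

Theorems 1 and 3 together give the minimax rate.

*Corollary 1:* Let $\gamma\le1/T$ and $T+2\le Q\le(dT)^{O(1)}$. Up to factors polynomial in $\ln d$ and $\ell$, the minimax regret of window $(\epsilon,\delta)$-DP $Q$-call learners on $\gamma$-needles is
$$\min\{W,\ T,\ (1+\Gamma)/\epsilon\}.$$

**Discussion:** Thinness reduces the factors $d$ and $\sqrt d$ of [1] by $\gamma^2$ and, apart from logarithms, by no more. The hard needles have Gaussian width $\Omega(\gamma\sqrt d)$. The dimension term of Option II is therefore smaller than the Gaussian width by a factor of order $\gamma$.

### E. Projection versus Linear Oracle

*Theorem 4:* There is a constant $T_0$ such that, for $T\ge T_0$ and $d\ge T^7$, some family of polytopal $(1/T)$-needles in $\mathbb R^d$ has the following properties.

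1) A nonprivate learner with $T+2$ linear oracle calls has regret $O(\ln T)$.
2) A window $\epsilon$-DP learner with two projections and no other calls has regret $O(R_{\rm line})$. So does one with $d$ linear oracle calls and no projection.
3) Every window $(\epsilon,\delta)$-DP learner with at most $d/100$ linear oracle calls and no projection has regret at least $cH$ on some member and some loss sequence.

**Discussion:** Without expiration, the regret in part 3 is linear in $T$. Each polytope has a small simplicial face whose centroid encodes a rough direction of the axis. A projection returns this centroid at once, whereas the linear oracle returns one vertex at a time. The encoding is the coset coding of [23]. The family is designed for this purpose. By Theorem 1, projections do not help on the class of all needles.

### F. One Private Linear Step on an Arbitrary Set

The basic step of a private conditional gradient method optimizes a private sum over the constraint set. Given $g_1,\dots,g_N\in\mathbb B$ with sum $G$, a mechanism outputs $x\in\mathcal C$. Its *error* is the supremum over datasets of $h_{\mathcal C}(G)-\mathbb E\langle G,x\rangle$. Let $\mathrm{opt}(\mathcal C,N)$ be the infimum of this error over $(1,\delta)$-DP mechanisms that know $\mathcal C$ completely.

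*Theorem 5:* Let $0<\delta\le1/d$.

1) The mechanism $x=\mathcal{LO}(G+8\sqrt{\ln(1.25/\delta)}\,Z)$, with $Z\sim\mathcal N(0,I_d)$, is $(1,\delta)$-DP. For every compact convex $\mathcal C$ and every $N$, its error is at most
$$O\big(d^{1/4}\sqrt{\ln(1/\delta)}\big)\cdot\mathrm{opt}(\mathcal C,N).$$
2) For every $(1,\delta)$-DP mechanism for polytopes that makes at most $Q$ linear or projection calls, there are a polytope $\mathcal C$ and an $N$, with $\mathrm{opt}(\mathcal C,N)>0$, on which its error is at least
$$\frac{c\,d^{1/4}}{\ln^{3/4}(12d(Q+1))}\cdot\mathrm{opt}(\mathcal C,N).$$

## IV. Conclusion

An oracle-based learner may need its data to discover the shape of a public constraint set, and privacy restricts the use of that discovery. On sufficiently thin needles we have determined the resulting regret up to logarithmic factors. Expiration limits the cost of discovery to order $W$, and in high dimension this cost is unavoidable. On a specially constructed family, two projections remove it while $d/100$ linear oracle calls do not. All of these results count oracle calls. They do not give running-time lower bounds for explicitly described sets, and we make no efficiency claim for the sampling step of Option I.

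## Appendix

### A. Privacy mechanisms

*Proposition A1* ([2]):

1) *Group privacy.* If the inputs of an $(\epsilon,\delta)$-DP mechanism differ in $r$ entries, then $P[\mathcal O]\le e^{r\epsilon}(P'[\mathcal O]+r\delta)$. The total variation distance between the outputs is at most $r(1-e^{-\epsilon}+\delta)$.
2) *Gaussian mechanism.* For $\epsilon<1$, adding $\mathcal N(0,\eta^2I)$ makes two vectors at distance at most $\Delta$ $(\epsilon,\delta)$-indistinguishable whenever $\eta\ge2\Delta\sqrt{\ln(1.25/\delta)}/\epsilon$.
3) *Exponential mechanism.* For a score $S$ of sensitivity $\Delta$, sampling with density proportional to $e^{\epsilon S/(2\Delta)}$ is $\epsilon$-DP. Among $m\ge2$ candidates, its expected score is within $O(\Delta\ln m/\epsilon)$ of the best.
4) *AboveThreshold.* For queries of sensitivity 1, threshold noise $\mathrm{Lap}(2/\epsilon)$ and query noises $\mathrm{Lap}(4/\epsilon)$, the first crossing time is $\epsilon$-DP.

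### B. Spherical caps

*Proposition A2* ([24]): If $u$ is uniform on the unit sphere of $\mathbb R^m$, $m\ge2$, then $P[u_1\ge\theta]\le e^{-m\theta^2/2}$ for $\theta\ge0$.

We also use the converse estimate
$$P[u_1\ge\theta]\ge e^{-4m\theta^2}/14,\qquad 0\le\theta\le1/2. \tag{5}$$
To see it, write $u=Z/\|Z\|$. The independent events $Z_1\ge2\theta\sqrt m$ and $\sum_{i>1}Z_i^2\le2m$ together imply $u_1\ge\theta$. The second has probability at least $1/2$. For the first, use $P[Z_1\ge a]\ge(2\pi)^{-1/2}e^{-(a+1)^2/2}\ge e^{-a^2}/7$ for $a\ge0$.

## Supplement: Proofs

### A. Proof of Proposition 1

Parametrize the segment by arc length $y\in[0,\|b\|]$. Let $\phi_t$ be the restricted loss and $y_t$ the point played. Put $a_t=\phi_t'(y_t)-y_t\in[-5,3]$, where $\phi_t'$ is a subgradient, and let $A_t=\sum_{s\le t}a_s$. Play $y_1=0$ and $y_{t+1}=\mathrm{clip}(-\hat A_t/t)$, where $\hat A_t$ estimates $A_t$ and clipping is to the segment.

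By strong convexity, the regret is at most the regret for the 5-Lipschitz functions $a_ty+y^2/2$. Their leader $y^*_{t+1}=\mathrm{clip}(-A_t/t)$ satisfies $|y^*_{t+1}-y^*_t|\le8/t$ for $t\ge2$. The be-the-leader inequality gives
$$Regret(T)\le5\sum_t\mathbb E|y_t-y^*_{t+1}|=O\Big(\sum_{t\le T}\frac{1+\mathbb E|\hat A_t-A_t|}{t}\Big).$$
The choice $\hat A_t=A_t$ proves the nonprivate claim. The choice $\hat A_t=A_{\max\{t-W,0\}}$ uses no protected loss and has error at most $5H$.

Alternatively, divide time into blocks of length $H$. In each block, run the binary tree mechanism [16], [17] with $h=\lceil\log_2H\rceil+1$ levels and noise $\mathrm{Lap}(8h/\epsilon)$ at each node. Form $\hat A_t$ from the noisy prefix of the current block, the noisy total of the previous block, and the exact sum of all earlier blocks. At most $2h$ noises contribute, so the expected error is $O(h^{1.5}/\epsilon)$.

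If $f_s$ is protected at time $t$, all exact sums used so far concern rounds before $s$. Once the noisy node values are fixed, changing $f_s$ changes only $a_s$. This number enters at most $h$ nodes, so their joint density changes by a factor of at most $e^\epsilon$. Choosing the better of the two private estimates completes the proof. ∎

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\rho=1-\sigma^2$ and $a=\rho/(1+(n-2)\rho)$. The vector $z_j-a\sum_{i\ne j}z_i$ is orthogonal to each $z_i$ with $i\ne j$, so it equals $r_j$. Set
$$\kappa=1-(n-1)a=\frac{\sigma^2}{1+(n-2)\rho}\in[\sigma^2/n,1].$$
This gives the first identity, and averaging over $j$ gives the second. Finally, $\|r_j\|\le\|z_j-z_i\|=\sqrt2\sigma$ for $i\ne j$. ∎

*Lemma 2.* Let $\mathcal P'$ be the polytope defined without $z_j$, with the same order for ties. Run the procedure on $\mathcal P'$ with the same coins. Define the *test vectors* of this run to be its outputs, its linear queries, and the vector $y-\mathcal{PO}_{\mathcal P'}(y)$ for each projection query $y$. There are at most $Q+J$ of them, and they depend only on $(z_i)_{i\ne j}$ and the coins.

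Conditionally on these data, $r_j/\|r_j\|$ is uniform on the unit sphere of a subspace of dimension $d-n+1\ge d/2$. Pointing at $j$ requires correlation with this unit vector of at least
$$\frac{\kappa\gamma}{2\|r_j\|}\ge\frac{\sigma\gamma}{2\sqrt2\,n}.$$
By Proposition A2 and a union bound, the probability that some test vector points at $j$ is at most the claimed bound.

Suppose that none does. Since $h_{\mathcal P'}(q)\ge\gamma\|q\|/2$, equation (1) shows that each nonzero test vector $q$ satisfies
$$\langle q,z_j\rangle<(1-\kappa)h_{\mathcal P'}(q)+\kappa\gamma\|q\|/2\le h_{\mathcal P'}(q).$$
Restoring $z_j$ therefore changes no answer to a nonzero linear query. The zero query returns $0$ on both sets.

For a projection answer $x=\mathcal{PO}_{\mathcal P'}(y)$, we have $h_{\mathcal P'}(y-x)=\langle y-x,x\rangle$. Hence $\langle y-x,z_j-x\rangle\le0$, and $x$ is also the projection onto $\mathcal P_z$. By induction over the calls, the two runs coincide. No output of the real run then points at $j$. ∎

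### C. Proof of Theorem 1

We use the following elementary fact. For a unit vector $z$ and $\theta\ge0$,
$$\langle x,z\rangle\le\theta\|x\|\quad\Longrightarrow\quad f_z(x)\ge\tfrac12\big(\|x\|^2-2\theta\|x\|+1\big)\ge\tfrac12(1-\theta^2). \tag{6}$$

*Step 1: the bound $c\min\{H,1/\epsilon\}$.* Take any polytopal needle containing a unit vector $v$, and let $N=\lfloor\min\{H,1/\epsilon\}/10\rfloor$. Compare the constant streams $f_0$ and $f_v$. Both have optimal loss zero. By Proposition A1, the two laws of $(x_1,\dots,x_{N+1})$ have total variation distance at most $N(\epsilon+\delta)\le1/5$. Since $f_0+f_v\ge1/4$ everywhere, the two regrets sum to at least $(N+1)/5$.

*Step 2: inequality (3).* Put
$$\sigma=\gamma/2,\qquad r=\lfloor1/\epsilon\rfloor,\qquad n=\Big\lfloor\min\Big\{\frac H{12r},\ \sigma\gamma\sqrt{\frac d{32\Lambda}}\Big\}\Big\rfloor .$$
If $n<2$, Step 1 already proves (3). Otherwise $2\le n\le d/2$, and we draw $\mathcal P_z$. This polytope contains $[0,z_1]$, and all its generators are within $\gamma$ of that segment. It is therefore a $\gamma$-needle.

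Present each of $f_{z_1},\dots,f_{z_n}$ for $r$ rounds, and present $f_{z_1}$ afterwards. Let $E_j$ be the event that one of $x_1,\dots,x_{nr}$ points at $j$.

Replace the $r$ copies of $f_{z_j}$ among the first $nr$ losses by $f_0$. The modified prefix depends only on $(z_i)_{i\ne j}$. By Lemma 2, the probability of $E_j$ on this prefix is at most $(Q+T)e^{-\Lambda}=1/(12T)$.

Since $nr\le W$, all these losses are protected at time $nr$. Apply group privacy for each fixed $z$, keeping the set $\mathcal P_z$ unchanged, and then average over $z$. On the original stream this gives
$$P\Big[\bigcup_jE_j\Big]\le en\Big(\frac1{12T}+r\delta\Big)\le\frac e6<0.46, \tag{7}$$
where we used $nr\le T/12$ and $\delta\le1/T$.

With probability at least $1/2$, no $E_j$ occurs. In that case (2) and $\|z_j-\bar z\|\le\gamma$ give $\langle x_t,z_j\rangle\le\frac32\gamma\|x_t\|$ for all $j$ and all $t\le nr$. By (6), each of these rounds costs at least $0.49$.

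The comparator $z_1$ pays at most $\sigma^2$ in each of the first $nr$ rounds and nothing later. All losses are nonnegative, so the regret averaged over $z$ is at least
$$nr(0.245-\sigma^2)\ge nr/5 .$$
Some fixed $z$ attains this value. Since $r\ge1/(2\epsilon)$, this and Step 1 prove (3).

*Step 3: inequality (4).* This step is a packing argument in the manner of [21]. Let $v$ be a uniform unit vector and take $\mathcal C=\mathrm{conv}(\mathcal B\cup\{v\})$. Put $N=\lfloor\min\{H,\gamma^2d/(16\epsilon)\}\rfloor\ge1$. Let $E$ be the event that $\langle x_t,v\rangle>\gamma\|x_t\|/2$ for some $t\le N$.

On the constant stream $f_0$, simulate the learner on $\mathcal B$. Its test vectors are independent of $v$. If each nonzero test vector $q$ satisfies $\langle q,v\rangle<\gamma\|q\|/2$, then, as in Lemma 2, the simulation agrees with the real run and $E$ does not occur. Proposition A2 gives $P[E]\le(Q+T)e^{-\gamma^2d/8}$.

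On the constant stream $f_v$, group privacy now yields
$$P[E]\le(Q+T)e^{N\epsilon-\gamma^2d/8}\le(Q+T)e^{-\Lambda}\le1/12 .$$
By (6), the average regret is at least $0.4N$. ∎

### D. Proof of Lemma 3

Every $p\in\mathcal C$ can be written as $\lambda v+e$ with $\lambda\in[0,1]$ and $\|e\|\le\gamma$. If $\|p\|\ge1/2$, then $\lambda>0$ and $\|p/\|p\|-v\|\le2\|p-\lambda v\|/\|p\|\le4\gamma$. This proves part 1.

Now let $p=\mathcal{LO}(q)$ with $q\ne0$, and put $\theta=\langle q,v\rangle/\|q\|$. Since $\mathcal C$ has a point within $\gamma$ of $v$, optimality gives $\lambda\theta+\gamma\ge\theta-\gamma$. Thus $(1-\lambda)\theta\le2\gamma$.

If $\theta\ge5\gamma$, then $\lambda\ge3/5$ and $\|p\|\ge1/2$. Hence $\|p\|<1/2$ forces $\theta<5\gamma$ and $h_{\mathcal C}(q)\le6\gamma\|q\|$. This proves part 2, which is trivial for $q=0$.

If $\theta\ge1/2$, then $1-\lambda\le4\gamma$, which proves part 3. For part 4, the first answer has norm at least $1/2$. By part 1 it satisfies the hypothesis of part 3. ∎

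### E. Proof of Theorem 2

Whether round $t$ is informative, and the vector $u_t$, depend only on $f_t$. Under Options I and II, the counts $N_t$ therefore have sensitivity 1, and $\tau$ is $\epsilon/2$-DP. We set $\tau=\infty$ if the algorithm never stops.

Under Option I, the score has sensitivity 1 for each fixed $\tau$. Hence $(\tau,u)$ is $\epsilon$-DP.

Under Option II, fix a value of $\tau$ for which $N_\tau\ge n_0\ge2$ on the first stream. By Lemma 3, all possible vectors $u_t$ are within $8\gamma$ of each other. Adding, deleting or replacing one changes $\bar u$ by at most $8\gamma/n_0$. The two conditional laws of $u$ are thus $(\epsilon/2,\delta/2)$-indistinguishable.

With probability at least $1-\beta$, all $T+1$ Laplace variables have absolute value at most $\alpha/2$. On this event, stopping implies $N_\tau\ge n_0$. Summing over the values of $\tau$ gives
$$P[(\tau,u)\in\mathcal O]\le e^\epsilon P'[(\tau,u)\in\mathcal O]+\delta/2+\beta .$$
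So $(\tau,u)$ is $(\epsilon,\delta)$-DP.

For either option, let $s$ be the changed index, and split an output event according to whether $\tau<s$. On $\{\tau<s\}$, the law of $(\tau,u)$ is unchanged, and Proposition 1 gives the factor $e^\epsilon$. On $\{\tau\ge s\}$, the outputs are the same randomized function of $(\tau,u)$ on both streams. Adding the two inequalities proves the claim.

Under Option E, the losses $f_1,\dots,f_{t-W}$ determine whether $\tau\le t$, and in that case they determine $(\tau,u)$. Protected losses therefore affect $x_1,\dots,x_{t+1}$ only through the learner of Proposition 1. ∎

### F. Proof of Theorem 3

Let $x^*$ be the optimal comparator. For $t\le\tau$, convexity gives $f_t(0)-f_t(x^*)\le h_{\mathcal C}(-g_t)$. This is at most 4 in an informative round. By Lemma 3, it is at most $18\gamma$ in any other round.

Call $u$ *good* if $\langle u,v\rangle\ge5\gamma\|u\|>0$. If $u$ is good, Lemma 3 places every point of $\mathcal C$ within $6\gamma$ of $[0,b]\subseteq\mathcal C$. The remaining rounds then contribute $O(R_{\rm line})+18\gamma T$. Events of probability $O(1/T)$ contribute $O(1)$. It remains to count the informative rounds up to $\tau$ and to show that $u$ is good.

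Under Option E there are at most $H+1$ such rounds, and $u$ is good by Lemma 3. Without delay there is at most one, which proves the nonprivate claim.

Under Options I and II, condition on all Laplace variables having absolute value at most $\alpha/2$. There are then at most $n_0+2\alpha+1=O((1+\Gamma)\ell/\epsilon)$ informative rounds up to $\min\{\tau,T\}$. If the algorithm stops, there are at least $n_0$.

*Option I.* By Lemma 3, $S(u)=0$ when $u$ is not good, and $S(u)\ge n_0$ when $\langle u,v\rangle\ge13\gamma$. By (5), the probability that $u$ is not good is at most
$$14\exp(676\gamma^2d-\epsilon n_0/4)=1/T .$$

*Option II.* By Gaussian concentration, with probability at least $1-2/T$ we have $\langle Z,v\rangle\ge-\sqrt{2\ln T}$ and $\|Z\|\le\sqrt d+\sqrt{2\ln T}$. The choice of $n_0$ gives $\eta\sqrt{2\ln T}\le1/4$ and $\gamma\eta\sqrt d\le1/20$. Consequently
$$\langle u,v\rangle\ge1-4\gamma-\tfrac14>\tfrac12,\qquad 5\gamma\|u\|\le5\gamma\cdot\tfrac54+\tfrac14<\tfrac12 .$$
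So $u$ is good. Choosing the option with the smaller bound completes the proof. ∎

### G. Proof of Theorem 4

*Construction.* Let $\gamma=1/T$, $m=\lfloor(d-1)/5\rfloor$, $k=4m$ and $k_0=\lfloor k/10\rfloor$.

Fix a 1-net of the unit sphere of $\mathbb R^m$ with at most $3^m$ points. Give its points distinct labels in $\mathbb F_2^{2m}$. Also fix $A\in\mathbb F_2^{2m\times k}$ such that every nontrivial combination of its rows has weight greater than $k_0$. Such a matrix exists because the binary entropy of $0.1$ is below $0.47$, so a random matrix fails with probability at most $2^{k/2}2^{-0.53k}<1$. In particular, $A$ has full row rank.

Let $n=\max\{2,\lfloor H/12\rfloor\}$. Draw $\mathcal P_z\subset\mathbb R^m$ with base radius $\gamma/2$ in place of $\gamma$, and with $\sigma=\gamma/4$. Let $u$ be a net point nearest to $z_1$, so that $\langle u,z_1\rangle\ge1/2$. Draw $\xi\in\mathbb F_2^k$ uniformly subject to $A\xi=\mathrm{label}(u)$, and put $\omega_l=(-1)^{\xi_l}$. In $k+1$ further coordinates with basis $e_0,\dots,e_k$, define
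$$\mathcal G_\omega=\frac\gamma4\,\mathrm{conv}\{0,\ e_0+\omega_1e_1,\ \dots,\ e_0+\omega_ke_k\}.$$

The family consists of all resulting sets $\mathcal C=\mathcal P_z\times\mathcal G_\omega$, for all values of $W$, padded with zero coordinates. Each is a $\gamma$-needle that contains its axis $v=(z_1,0)$. Part 1 follows from Theorem 3.

*Part 2.* Put $a=\gamma/4$ and $x=a(e_0+k^{-1}\sum_l\omega_le_l)$. The vector $e_0-x$ has the same positive inner product, $a(1-a)-a^2/k$, with every nonzero vertex of $\mathcal G_\omega$. Their centroid $x$ is therefore the projection of $e_0$ onto $\mathcal G_\omega$. One projection onto $\mathcal C$ thus reveals $\omega$, and hence $u$.

Next take $b=\mathcal{PO}(u/\gamma)$. The projection inequality at $v$ gives
$$\langle u,v-b\rangle\le\gamma\langle b,v-b\rangle\le\gamma/4 .$$
Write $b=\lambda v+e$ as in Lemma 3. Then $(1-\lambda)/2-\gamma\le\gamma/4$, so $\|b-v\|\le5\gamma$. The point $b$ does not depend on the losses. Proposition 1 on $[0,b]$ gives privacy and regret $O(R_{\rm line})+18\gamma T=O(R_{\rm line})$.

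With the linear oracle, the query $e_l$ has positive optimal value exactly when $\omega_l=1$. Thus $k$ calls reveal $u$. By Lemma 3, one more call gives a suitable point $b=\mathcal{LO}(u)$.

*Part 3.* If $H<24$, Step 1 of the proof of Theorem 1 suffices. Otherwise $n=\lfloor H/12\rfloor$. We may assume $\epsilon=1$ and $Q=\lfloor d/100\rfloor$.

Let the oracle answer each factor separately. On $\mathcal G_\omega$, it scans the indices $l\ge1$ in decreasing order of $|q_l|$, with ties ordered by index. It stops at the first $l$ with $q_l\omega_l\ge0$, or at the last index if there is none. This index maximizes $q_l\omega_l$. The oracle returns the corresponding vertex if its value is positive, and returns $0$ otherwise.

No nonzero vector of weight at most $k_0$ belongs to the row space of $A$. Conditionally on $z$, every nonempty parity of at most $k_0$ bits of $\xi$ is therefore unbiased. It follows that any $k_0$ signs are independent and uniform, even when they are read adaptively. We can thus couple the real run to a run with fully independent signs, independent of $z$, so that they agree until more than $k_0$ distinct signs are read.

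With independent signs, each newly read sign ends the current scan with conditional probability at least $1/2$. For large $T$ we have $Q\le k_0/4$. By Hoeffding's inequality, the coupling fails with probability at most
$$P[\mathrm{Bin}(k_0,1/2)<Q]\le e^{-k_0/8}.$$
The run with independent signs can be simulated with $Q$ calls to $\mathcal P_z$ alone. Hence Lemma 2 holds for the first $m$ coordinates of the real outputs, with an additional term $e^{-k_0/8}$.

Now repeat Step 2 of the proof of Theorem 1 with dimension $m$, thickness $\gamma/2$, $r=1$ and losses $f_{(z_j,0)}$. Since $d\ge T^7$ and $\Lambda=O(\ln d)$, for large $T$ we have
$$\frac\gamma4\cdot\frac\gamma2\sqrt{\frac m{32\Lambda}}\ge T\ge n .$$
So our $n$ is the value prescribed there. The bound (7) increases by at most $en\,e^{-k_0/8}\le0.04$ and stays below $1/2$. The additional coordinates can only increase the learner's loss, and the comparator $(z_1,0)$ is feasible. The average regret is therefore at least $n/5\ge cH$. ∎

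### H. Proof of Theorem 5

*Part 1.* The sum $G$ has sensitivity 2. Privacy follows from the Gaussian mechanism with $\epsilon=1/2$.

The error bound is trivial for a single point. Otherwise, translate and scale so that $0\in\mathcal C$ and $\mathcal C$ has diameter 1. Put
$$w=\mathbb E\,h_{\mathcal C}(Z)\le\sqrt d,\qquad M=\min\{N,w\},\qquad \eta=8\sqrt{\ln(1.25/\delta)} .$$
If $x^*$ maximizes $\langle G,\cdot\rangle$, then $\langle G,x^*-x\rangle\le\eta\langle Z,x-x^*\rangle$. The error is thus at most $\min\{N,\eta w\}\le\eta M$. It suffices to prove
$$\mathrm{opt}(\mathcal C,N)\ge c\max\{1,\ M^2/\sqrt d\}, \tag{8}$$
because this maximum is at least the geometric mean $M/d^{1/4}$.

Fix any $(1,\delta)$-DP mechanism. Let $g$ be a unit vector along a diameter of $\mathcal C$, and consider the two datasets $(\pm g,0,\dots,0)$. Their errors sum to at least one minus the total variation distance between the outputs. This is at least $e^{-1}-\delta>0.1$. We obtain the first term of (8), and also the second when $M<40$.

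For $M\ge40$, take $n=\lfloor M/20\rfloor$ and $\sigma^2=1/2$. Use the vectors $z_1,\dots,z_n$ of Lemma 1 as data, padded with zeros. The vector $\bar z$ has a uniform direction and a fixed norm of at least $1/\sqrt2$. Hence $\mathbb E\,h_{\mathcal C}(\bar z)\ge w/\sqrt{2d}$.

Let $x'$ be the output when $z_j$ is replaced by zero. Conditionally on the other vectors, $x'$ is independent of $r_j$. Both have norm at most 1, and $r_j$ has a uniform direction in a subspace of dimension at least $d/2$. Therefore $\mathbb E|\langle x',r_j\rangle|\le\sqrt{2/d}$. Applying privacy for each fixed $z$ to the $[0,1]$-valued function $|\langle\cdot,r_j\rangle|$ gives
$$\mathbb E|\langle x,r_j\rangle|\le e\sqrt{2/d}+\delta\le5/\sqrt d .$$
By (1) and $\kappa\ge1/(2n)$, we get $\mathbb E\langle x,\bar z\rangle\le10n/\sqrt d$. The average error is at least
$$\frac{n\,(w/\sqrt2-10n)}{\sqrt d}\ge\frac{nw}{5\sqrt d}\ge\frac{M^2}{200\sqrt d}.$$
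This proves (8).

*Part 2.* Put $\Lambda=\ln(12d(Q+1))$ and $\gamma=\Lambda^{3/4}d^{-1/4}$. We must obtain a ratio of at least $c/\gamma$. If $\gamma>1/10$, the ratio is already at least 1 on a segment.

Otherwise, draw $\mathcal P_z$ with $\sigma^2=1/2$ and
$$N=n=\Big\lfloor\gamma\sqrt{\frac d{64\Lambda}}\Big\rfloor=\Big\lfloor\frac\Lambda{8\gamma}\Big\rfloor\in[2,\ \sqrt d/80].$$
For every dataset, the best point among $0,z_1,\dots,z_n$ is within $\gamma n$ of optimal. The exponential mechanism over these points gives
$$\mathrm{opt}(\mathcal P_z,n)=O(\ln(n+1)+\gamma n)=O(\Lambda).$$

Now give the oracle mechanism the dataset $z_1,\dots,z_n$. Apply Lemma 2 with $z_j$ replaced by zero, and then apply privacy. The probability that the output points at some $j$ is at most
$$n\big(e(Q+1)e^{-\Lambda}+\delta\big)\le1/2 .$$
If it points at none, (2) gives $\langle x,\bar z\rangle\le\gamma/2$, whereas $h_{\mathcal P_z}(\bar z)\ge\|\bar z\|^2\ge1/2$. The optimality gap is always nonnegative, so some $z$ has error at least $n/5$. The ratio is at least $cn/\Lambda$, which is of order $1/\gamma$. ∎
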